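\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pa}{\mathsf{Pa}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\begin{document}

\title{Learning and Sampling of Atomic Interventions by Maximum Likelihood:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of learning, from observational samples, the distribution $P_x$ that results from fixing one variable of a causal Bayesian network. Consider a known graph on $n$ observable variables with bounded in-degree and bounded c-components. Bhattacharyya, Gayen, Kandasamy, Maran and Vinodchandran (ICML 2020) proved that if $P_x$ is identifiable and a local positivity condition holds, then $\tilde O(n\eps^{-2})$ samples suffice to find a distribution $\hat P$ with $\dtv(P_x,\hat P)\le\eps$ that supports, in $O(n)$ time:
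\begin{enumerate}
\item[(i)] [Evaluation] computing the mass of a given assignment;
\item[(ii)] [Generation] drawing an independent sample.
\end{enumerate}
We give a short, self-contained proof of their theorem. The estimator inserts unsmoothed empirical frequencies into the identification formula of Tian and Pearl. The analysis consists of one likelihood comparison and one triangle inequality, and its only probabilistic tools are Markov's inequality and the union bound. It also reduces the dependence on the positivity parameter from $\alpha^{-k}$ to $\alpha^{-1}$, up to a logarithm, where $k$ is the largest c-component size.
\end{abstract}

\section{Introduction}

Hospital records show how often the patients who received a drug went on to recover. They do not directly show what would happen if every patient received it, since whatever led a doctor to prescribe the drug may also affect recovery. Causal Bayes nets \cite{Pea09} make this distinction precise. Each variable is produced from its parents, some possibly hidden, by a mechanism of its own. Running all the mechanisms gives the \emph{observational distribution} $P$ on the observable variables $\vec V$. Replacing the mechanism of one variable $X$ by a constant $x$ is an \emph{atomic intervention}, and it gives the \emph{interventional distribution} $P_x$ on $\vec V\setminus\{X\}$.

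Tian and Pearl \cite{TP02} found the graphs for which $P$ determines $P_x$, together with a formula for $P_x$. Bhattacharyya, Gayen, Kandasamy, Maran and Vinodchandran \cite{BGKMV20} posed the finite-sample question. Given the graph and independent samples from $P$, one must find a distribution $\hat P$ close to $P_x$ for which two tasks are efficient:
\begin{enumerate}
\item \textbf{(Evaluation)} Given an assignment $\vec w$, return $\hat P(\vec w)$.
\item \textbf{(Generation)} Return a fresh sample from $\hat P$.
\end{enumerate}
Their main theorem solves both problems with a number of samples nearly linear in $|\vec V|$. Its proof estimates every row of every conditional probability table in KL divergence, and must treat rarely observed rows separately. We prove the theorem without bounding the error of any individual row.

\section{Our Contributions}

The causal graph $G$ is a known acyclic directed mixed graph (ADMG) on $n$ observable variables with values in a finite alphabet $\Sigma$, where $|\Sigma|\ge2$. A bidirected edge stands for a hidden common parent of its two endpoints. The \emph{c-components} of $G$ are the connected components of its bidirected part. Let $k$ be the largest size of a c-component, and let $d$ be the largest number of directed edges entering a vertex. For $\vec C\subseteq\vec V$, let $\Pa^+(\vec C)$ consist of $\vec C$ and the observable parents of its members.

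Throughout, $\vec S$ is the c-component of $X$, and we make the two assumptions of \cite{BGKMV20}.

\begin{assumption}[Identifiability]\label{ass:id}
The set $\vec S$ contains no child of $X$.
\end{assumption}

\begin{assumption}[$\alpha$-strong positivity]\label{ass:pos}
Under $P$, each assignment to $\Pa^+(\vec S)$ has probability greater than $\alpha>0$.
\end{assumption}

\subsection{Algorithms}

The following is Theorem~2.3 of \cite{BGKMV20}, with the sharper bound \eqref{eq:m} added. As usual, $\tilde O(f)$ hides factors polylogarithmic in $f$, and arithmetic operations and random draws have unit cost.

\begin{theorem}[Evaluation and Generation]\label{thm:main}
Let $x\in\Sigma$, $\eps\in(0,1)$ and $\delta\in(0,1/2]$. There is an algorithm that uses
\[
\tilde O\left(\frac{|\Sigma|^{2kd}\,n}{\alpha^k\eps^2}\right)\log\frac1\delta\ \text{ samples from $P$}
\qquad\text{and}\qquad
\tilde O\left(\frac{|\Sigma|^{4kd}\,n^2}{\alpha^k\eps^2}\right)\log\frac1\delta\ \text{ time,}
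\]
and outputs a distribution $\hat P$ such that $\dtv(P_x,\hat P)\le\eps$ with probability at least $1-\delta$. Evaluation and generation for $\hat P$ each take $O(n|\Sigma|(kd+k))$ time.

Moreover, with $T=n|\Sigma|^{kd+k}$, the number $m$ of samples satisfies
\begin{equation}\label{eq:m}
m=O\left(\frac{1}{\alpha\eps^2}\Big(T\log\frac{T}{\alpha\eps}+\log\frac1\delta\Big)\right),
\end{equation}
and the learning time is $O(mn(kd+k))$.
\end{theorem}

The proof has two steps. Write $P=AB$, where $A$ is the product of the conditional probability tables of the variables in $\vec S$ and $B$ is the product of the other tables. Let $\hat A$ and $\hat B$ be their empirical versions.
\begin{itemize}
\item Each of the hybrids $\hat AB$ and $A\hat B$ gives the data at least as much likelihood as $P$ does, and each has at most $(m+1)^T$ possible values. This forces both to be close to $P$ in Hellinger distance (Lemma~\ref{lem:mle}).
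\item In the formula for $P_x$, replace $A$ by $\hat A$ and then $B$ by $\hat B$. Each replacement costs at most $\alpha^{-1/2}$ times the error of the corresponding hybrid (Lemma~\ref{lem:transfer}).
\end{itemize}

\subsection{Comparison with the Lower Bound}

The instances constructed for Theorem~2.6 of \cite{BGKMV20} require $\Omega(n/(\alpha\eps^2))$ samples, already for binary variables with $k=1$ and $d=2$. So \eqref{eq:m} has the right dependence on $n$, $\alpha$ and $\eps$ up to a logarithm. The upper bound of \cite{BGKMV20} has this dependence on $\alpha$ only when $k=1$. In exchange, the logarithm in \eqref{eq:m} involves $1/(\alpha\eps)$, whereas the one in their proof does not. This factor is absorbed by the $\tilde O$ in their statement.

\subsection{Previous Work}

The proof in \cite{BGKMV20} represents $P_x$ as a marginal of an auxiliary Bayes net $D_x$, and we keep this representation. It then decomposes the KL error over the rows of the tables and compares $D_x$ with $P$ at a cost of $\alpha^{-k}$. Rows are classified as heavy or light, the number of samples in each is controlled by Chernoff bounds, and the risk bound for the add-one estimator \cite{KOPS15} is applied. Finally, a selection procedure from \cite{BGMV20} raises the success probability from $3/4$ to $1-\delta$.

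The closest later proof we know is in \cite[Lemma~3.8]{BGKRV21}, as part of an extension to non-atomic interventions. It avoids the selection procedure by invoking a high-probability bound for the add-one estimator \cite{BGPV21}, but it keeps the KL decomposition, the heavy and light cases, and the loss of one factor $\alpha$ per variable. Further tail bounds for smoothed estimators \cite{ABCY23,Mou25,Lou26} could serve in the same scheme. Our proof needs neither these bounds nor that scheme. Unsmoothed frequencies are analyzed in \cite{LC26} for deterministic probabilistic circuits, by way of reverse KL divergence and without interventions.

Several of our ingredients are classical. Lemma~\ref{lem:tp} is due to Tian and Pearl \cite{TP02}; we reprove it because $P$ may have zeros. That empirical tables maximize the likelihood of a Bayes net is standard (see \cite{FY96}). Applying Markov's inequality to the square root of a likelihood ratio, followed by a union bound, is a well-known technique in density estimation \cite{BC91,Zha06}. Counting the possible vectors of counts comes from the method of types \cite{Csi98}. The inequality $A>\alpha$ in \eqref{eq:both} is an instance of the natural lower bound on a causal effect \cite{Man90}. Stability of the Tian--Pearl formula under entrywise relative perturbations was studied in \cite{SS16}. What we add is the use of the likelihood argument on the two hybrids, together with Lemma~\ref{lem:transfer}.

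\section{Preliminaries}

\paragraph{Notation.}
We list $\vec V$ as $V_1,\dots,V_n$ in a topological order of the directed edges. The restriction of an assignment $\vec v$ to $\vec C$ is $\vec v_{\vec C}$. If $\vec w$ is an assignment to $\vec V\setminus\{X\}$, then $\vec w\circ x$ extends it by $X=x$. For distributions $R,R'$ on a finite set, put
\[
\dtv(R,R')=\tfrac12\|R-R'\|_1,\qquad H(R,R')=\big\|\sqrt R-\sqrt{R'}\big\|_2 .
\]
The Hellinger distance $H$ is a metric, and $\sum_{\vec v}\sqrt{R(\vec v)R'(\vec v)}=1-H^2(R,R')/2$. By Cauchy--Schwarz, $\dtv\le H$.

\paragraph{Bayesian Networks.}
If $V_i$ lies in the c-component $\vec C$, let $\vec Z_i=\Pa^+(\vec C)\cap\{V_1,\dots,V_{i-1}\}$. A \emph{table} $q_i$ for $V_i$ has one \emph{row} $q_i(\cdot\mid\vec z)$, a distribution on $\Sigma$, for each assignment $\vec z$ to $\vec Z_i$. Since $|\vec Z_i|+1\le kd+k$, the $n$ tables have at most $T=n|\Sigma|^{kd+k}$ entries in all. For $\vec I\subseteq\vec V$, write
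\[
q_{\vec I}(\vec v)=\prod_{V_i\in\vec I}q_i(v_i\mid\vec v_{\vec Z_i}).
\]

\begin{fact}\label{fact:sum}
Let $\vec J\subseteq\vec I$, and fix the coordinates outside $\vec J$. Then $\sum_{\vec v_{\vec J}}q_{\vec I}(\vec v)\le1$, with equality if $\vec J=\vec I$. In particular, $q_{\vec V}$ is a distribution, called a Bayes net.
\end{fact}

\begin{proof}
If $\vec J=\vec I$, sum out the variables from last to first. Each summation removes one factor. For smaller $\vec J$, the sum is a part of this one.
\end{proof}

\paragraph{Causality.}
The hidden variables $\vec U$, one for each bidirected edge, are independent. Let $f_i(\vec v,\vec u)$ be the probability that $V_i=v_i$ when its observable and hidden parents take the values given by $\vec v$ and $\vec u$. By definition,
\[
P(\vec v)=\E_{\vec U}\prod_{i}f_i(\vec v,\vec U),\qquad
P_x(\vec w)=\E_{\vec U}\prod_{V_i\ne X}f_i(\vec w\circ x,\vec U).
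\]

\begin{lemma}[Tian and Pearl \cite{TP02}]\label{lem:tp}
There are tables $p_1,\dots,p_n$ such that $A=p_{\vec S}$ and $B=p_{\vec V\setminus\vec S}$ satisfy
\begin{equation}\label{eq:tp}
P=AB,\qquad P_x(\vec w)=B(\vec w\circ x)\sum_{x'\in\Sigma}A(\vec w\circ x').
\end{equation}
\end{lemma}

\begin{proof}
For $\vec I\subseteq\vec V$, let $Q_{\vec I}(\vec v)=\E_{\vec U}\prod_{V_i\in\vec I}f_i(\vec v,\vec U)$. Distinct c-components $\vec C$ involve disjoint sets of hidden variables, so
\[
P=\prod_{\vec C}Q_{\vec C},\qquad
P_x(\vec w)=Q_{\vec S\setminus\{X\}}(\vec w\circ x)\prod_{\vec C\ne\vec S}Q_{\vec C}(\vec w\circ x).
\]
By Assumption~\ref{ass:id}, the only mechanism in $Q_{\vec S}$ that reads the coordinate $X$ is that of $X$ itself. Hence $\sum_{x'}Q_{\vec S}(\vec w\circ x')=Q_{\vec S\setminus\{X\}}(\vec w\circ x)$.

It remains to find tables with $Q_{\vec C}=p_{\vec C}$ for every c-component $\vec C$. For $V_i\in\vec C$, let $\vec I=\vec C\cap\{V_1,\dots,V_{i-1}\}$. The function $Q_{\vec I\cup\{V_i\}}$ depends only on $v_i$ and $\vec v_{\vec Z_i}$, and its sum over $v_i$ is $Q_{\vec I}$. So $Q_{\vec I\cup\{V_i\}}=Q_{\vec I}\,p_i$ for a table $p_i$, whose rows are arbitrary where $Q_{\vec I}=0$. Starting from $Q_\emptyset=1$, these identities give $Q_{\vec C}=p_{\vec C}$.
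\end{proof}

\section{Efficient Estimation}

The algorithm evaluates \eqref{eq:tp} with empirical tables.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Learning $P_x$.}
\begin{enumerate}
\item Draw $m$ samples from $P$. Let $N_i(a,\vec z)$ count those with $V_i=a$ and $\vec Z_i=\vec z$.
\item Set $\hat p_i(a\mid\vec z)=N_i(a,\vec z)/\sum_{a'}N_i(a',\vec z)$. A row with no samples is made uniform.
\item Output these tables. With $\hat A=\hat p_{\vec S}$ and $\hat B=\hat p_{\vec V\setminus\vec S}$, they describe
\[
\hat P(\vec w)=\hat B(\vec w\circ x)\sum_{x'\in\Sigma}\hat A(\vec w\circ x').
\]
\end{enumerate}
\end{minipage}}
\end{center}

We begin with the observational distribution. For $\vec I\subseteq\vec V$, the \emph{hybrid} $P^{\vec I}=\hat p_{\vec I}\,p_{\vec V\setminus\vec I}$ is the Bayes net with empirical tables on $\vec I$ and true tables elsewhere. Hybrids appear only in the analysis.

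\begin{lemma}\label{lem:mle}
Fix $\vec I\subseteq\vec V$ and $\eta,\delta\in(0,1)$. If
\[
m\ \ge\ m(\eta,\delta):=\left\lceil\frac4{\eta^2}\Big(T\ln\frac{4T}{\eta^2}+\ln\frac1\delta\Big)\right\rceil,
\]
then $H(P,P^{\vec I})\le\eta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $L(R)$ be the probability of the observed sequence of samples under a distribution $R$. Almost surely $L(P)>0$. The likelihood of a Bayes net is a product over rows:
\[
L(q_{\vec V})=\prod_{i,\vec z}\ \prod_a q_i(a\mid\vec z)^{N_i(a,\vec z)}.
\]
Each inner product is maximized by the empirical frequencies (Gibbs' inequality). Therefore $L(P^{\vec I})\ge L(P)$.

On the other hand, for any fixed $R$ with $H(P,R)>\eta$, Markov's inequality gives
\[
\Pr[L(R)\ge L(P)]\ \le\ \E\sqrt{\frac{L(R)}{L(P)}}
\ =\ \Big(\sum_{\vec v}\sqrt{P(\vec v)R(\vec v)}\Big)^m\ \le\ e^{-m\eta^2/2}.
\]
The hybrid $P^{\vec I}$ depends on the samples only through at most $T$ counts, each in $\{0,\dots,m\}$. It thus belongs to a family of at most $(m+1)^T$ distributions that is fixed before sampling. A union bound over this family yields
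\[
\Pr[H(P,P^{\vec I})>\eta]\ \le\ (m+1)^T e^{-m\eta^2/2}.
\]
Finally, $\ln s\le s-1$ with $s=(m+1)\eta^2/(4T)$ gives $T\ln(m+1)\le T\ln(4T/\eta^2)+m\eta^2/4$. So the right side is at most $\delta$.
\end{proof}

\subsection{Evaluation and Sampling of $P_x$}

Define $B_x(\vec w\circ x')=B(\vec w\circ x)$ for all $x'$, and define $\hat B_x$ in the same way. Since $X\in\vec S$, the factors of $B$ use $X$ only as a conditioning variable. Hence $B_x$ and $\hat B_x$ are again products of tables for $\vec V\setminus\vec S$, and
\[
D_x=AB_x,\qquad \hat AB_x,\qquad \hat D_x=\hat A\hat B_x
\]
are Bayes nets. By \eqref{eq:tp}, the marginal of $D_x$ on $\vec V\setminus\{X\}$ is $P_x$. That of $\hat D_x$ is $\hat P$. In particular, $\hat P$ is a distribution and
\begin{equation}\label{eq:marg}
\dtv(P_x,\hat P)\le\dtv(D_x,\hat D_x)\le H(D_x,\hat D_x).
\end{equation}
The next lemma is deterministic and holds for any tables $\hat p_i$.

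\begin{lemma}\label{lem:transfer}
$H(D_x,\hat D_x)\le\alpha^{-1/2}\big(H(P,\hat AB)+H(P,A\hat B)\big)$.
\end{lemma}

\begin{proof}
The functions $A$ and $\hat A$ depend only on the assignment $\vec y$ to $\vec Y=\Pa^+(\vec S)$. Put $\beta(\vec y)=\sum_{\vec v:\,\vec v_{\vec Y}=\vec y}B(\vec v)$, so that $A(\vec y)\beta(\vec y)=P(\vec Y=\vec y)>\alpha$. Both factors are at most $1$; for $\beta$ this is Fact~\ref{fact:sum}, as $\vec V\setminus\vec Y\subseteq\vec V\setminus\vec S$. Consequently
\begin{equation}\label{eq:both}
A>\alpha\qquad\text{and}\qquad\beta>\alpha\qquad\text{everywhere.}
\end{equation}
Let $g=(\sqrt A-\sqrt{\hat A})^2$ and $h=(\sqrt B-\sqrt{\hat B})^2$. In each line below, the first inequality uses Fact~\ref{fact:sum} to bound the inner sum by $1$, and the second uses \eqref{eq:both}:
\begin{align*}
H^2(AB_x,\hat AB_x)&=\sum_{\vec y}g(\vec y)\sum_{\vec v:\,\vec v_{\vec Y}=\vec y}B_x(\vec v)
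\le\sum_{\vec y}g(\vec y)
\le\frac1\alpha\sum_{\vec y}g(\vec y)\beta(\vec y)=\frac{H^2(P,\hat AB)}{\alpha},\\
H^2(\hat AB_x,\hat A\hat B_x)&=\sum_{\vec w}h(\vec w\circ x)\sum_{x'}\hat A(\vec w\circ x')
\le\sum_{\vec v}h(\vec v)
\le\frac1\alpha\sum_{\vec v}h(\vec v)A(\vec v)=\frac{H^2(P,A\hat B)}{\alpha}.
\end{align*}
Take square roots and apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy and samples.} Suppose $d\ge1$. Run Algorithm~1 with $m=m(\eta,\delta/2)$, where $\eta=\eps\sqrt\alpha/2$. By Lemma~\ref{lem:mle}, with probability at least $1-\delta$, both $P^{\vec S}=\hat AB$ and $P^{\vec V\setminus\vec S}=A\hat B$ are within Hellinger distance $\eta$ of $P$. Then Lemma~\ref{lem:transfer} and \eqref{eq:marg} give $\dtv(P_x,\hat P)\le\eps$. This $m$ satisfies \eqref{eq:m}. It also satisfies the first sample bound, because $kd+k\le2kd$ and $\alpha^{-1}\le\alpha^{-k}$.

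If $d=0$, no table outside $\vec S$ reads $X$, so $D_x=P$ and $\hat D_x=P^{\vec V}$. By Lemma~\ref{lem:mle} and \eqref{eq:marg}, $m=m(\eps,\delta)$ samples suffice. Both sample bounds again hold, since Assumption~\ref{ass:pos} forces $\alpha<1/|\Sigma|$ and hence $T\le n\alpha^{-k}$.

\emph{Learning time.} The order and the sets $\vec Z_i$ are found in $O(n(kd+k))$ time. Locating a table entry takes $O(kd+k)$ time, each sample increments $n$ counts, and there are at most $T\le m$ entries to initialize and normalize. The total is $O(mn(kd+k))$. Since $kd+k\le\log_2T$, this is within the stated bound.

\emph{Evaluation and generation.} The formula for $\hat P(\vec w)$ takes at most $n|\Sigma|$ table lookups. To generate from $\hat P$, draw $V_1,\dots,V_n$ in order from the tables of $\hat D_x$ and discard $X$. This takes $n$ lookups and $n$ draws from distributions on $\Sigma$. Both tasks run in $O(n|\Sigma|(kd+k))$ time.
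\end{proof}

\end{document}
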